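# Line Search Ties and Billiards in a Subgradient Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a coercive, piecewise affine, convex objective under affine constraints, Sreedharan's subgradient projection algorithm is known to cluster only at minimizers. We show that its iterates converge geometrically unless, infinitely often, the line search has an interval of solutions and selects a step exponentially close to the longest one. A nonconvergent sequence of iterates is asymptotic to a kind of billiard motion in the polytope of minimizers. With longest steps the iterates can cluster on a Cantor set. They can also be uniformly distributed over the boundary of a simplex, for a set of starting points of positive measure.

## 1. Introduction

The aim of this paper is to describe the limiting behavior of the subgradient projection algorithm of [9] on a linear program with many solutions. Let $v_1,\dots,v_r$ and finitely many $g_i$ (possibly none) be affine functions on $\mathbb R^d$. Problem (P) is to minimize
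$$v(x)=\max_j v_j(x)\quad\text{on}\quad X=\{x\mid g_i(x)\le 0\ \ \forall i\}.$$
We assume throughout that $X\neq\emptyset$ and that $v$ is coercive on $X$. The minimizers form a polytope $X^*$, and we normalize the minimum value to be $0$.

In [10, Theorem 4.2] Sreedharan showed that every cluster point of the iterates lies in $X^*$. He also noted [10, Section 4.1] that, without strict convexity, the step length need not be unique. We ask whether the choice among the tied step lengths matters, and which cluster sets it can produce. We shall see that the shortest step, the midpoint and (almost surely) a uniformly random choice all give convergence. The longest step can make the iterates bounce across $X^*$ forever.

The closest earlier results concern smooth functions. Gonzaga [4], and later Bolte and Pauwels [2], constructed differentiable convex functions on which steepest descent with exact line search has several cluster points. The examples of [2] interpolate infinitely many prescribed level sets, whereas (P) is described by finitely many numbers. The polyhedral counterexamples for the BFGS method [6, 11] concern failure to reach the minimum value, which cannot happen here. The convergence theory for semialgebraic objectives [1] requires a sufficient decrease condition, which tied steps can violate. The billiard that appears below is the *slap map* of [7, 3].

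## 2. Main Results

Put $a_j=\nabla v_j$, and let $N[S]$ be the point of least Euclidean norm in a closed convex set $S$. For $x\in X$ and $\varepsilon\ge0$ define
$$J_\varepsilon(x)=\{j\mid v_j(x)\ge v(x)-\varepsilon\},\qquad I_\varepsilon(x)=\{i\mid g_i(x)\ge-\varepsilon\},$$
$$s_\varepsilon(x)=N\big[\operatorname{conv}\{a_j\mid j\in J_\varepsilon(x)\}+\operatorname{cone}\{\nabla g_i\mid i\in I_\varepsilon(x)\}\big].$$
All our results refer to the algorithm in the following form.

**2.1. Algorithm.** Choose $x_0\in X$ and $\bar\varepsilon>0$. Set $\varepsilon=\bar\varepsilon$ and $k=0$.

*Step 1.* If $s_0(x_k)=0$, stop.

*Step 2.* While $|s_\varepsilon(x_k)|^2\le\varepsilon$, halve $\varepsilon$. Then put $\varepsilon_k=\varepsilon$ and $s_k=s_\varepsilon(x_k)$.

*Step 3.* Let $\alpha_k$ minimize $v(x_k-\alpha s_k)$ among the $\alpha\ge0$ with $x_k-\alpha s_k\in X$. Put $x_{k+1}=x_k-\alpha_ks_k$, increase $k$ by one, and return to Step 1.

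Our proofs also apply if $\varepsilon$ is reset to $\bar\varepsilon$ at each iteration.

A sequence generated in this way is called a *run*. The minimizers in Step 3 form an interval $[\alpha_k^-,\alpha_k^+]$. We write
$$\alpha_k=(1-\theta_k)\alpha_k^-+\theta_k\alpha_k^+,\qquad 0\le\theta_k\le1,$$
with $\theta_k=0$ if the interval is a point. We call $\alpha_k^+$ the *longest step*.

**2.2. Theorem.** *There is $q\in(0,1)$, depending only on the data of* (P), *such that every infinite run satisfying $1-\theta_k\ge q^k$ for all large $k$ converges to a minimizer at a geometric rate.*

This covers every rule with $\sup\theta_k<1$. By the Borel–Cantelli lemma it also covers, almost surely, a uniformly random choice in the interval. Section 5 shows that the theorem fails if $q$ is allowed to be arbitrarily small.

To describe the remaining runs, let $Y$ be a polytope and $\mathcal H$ a finite family of hyperplanes of $\operatorname{aff}Y$ supporting $Y$. A *reversed projection sequence* for $\mathcal H$ is a sequence $(p_m)$ in which each $p_m$ is the orthogonal projection of its successor $p_{m+1}$ onto a member of $\mathcal H$.

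For example, if $p$ is in the relative interior of a facet, let $Sp$ be the other end of the chord of $Y$ normal to that facet at $p$. This $S$ is the slap map. Its infinite orbits are reversed projection sequences.

**2.3. Theorem.** *Suppose an infinite run does not converge. Then there are a reversed projection sequence $(p_m)$ for finitely many supporting hyperplanes of $X^*$, indices $k_0<k_1<\cdots$, and constants $C$ and $\rho<1$, such that*
$$|x_k-p_m|\le C\rho^k\quad(k_{m-1}<k\le k_m),\qquad \operatorname{dist}(p_m,X^*)\le C\rho^m .$$
*The two sequences have the same cluster points, all of which lie in the relative boundary of $X^*$.*

**2.4. Theorem.** *Let $Y\subset\mathbb R^n$ be a polytope with interior points, and $\mathcal H$ a finite family of supporting hyperplanes. There are $\rho_0\in(0,1)$ and an unconstrained problem* (P) *in $\mathbb R^{n+1}$, with $X^*=Y\times\{0\}$, having the following property.*

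*Let $\bar\varepsilon>0$, and let $(p_m)$ be a reversed projection sequence for $\mathcal H$ with $\operatorname{dist}(p_m,Y)=O(\rho_0^m)$. Then for some run and some $m_0$, both $x_{2m-1}$ and $x_{2m}$ are within $O(\rho_0^m)$ of $(p_{m_0+m},0)$. If the outward normals of consecutive hyperplanes in the sequence make obtuse angles, this run uses only longest steps.*

Theorem 2.4 is a converse of Theorem 2.3, except that $\rho_0$ may be smaller than $\rho$. We have not closed this gap in general. It disappears in the following two cases.

**2.5. Corollary.** *Let $Y$ be as in Theorem 2.4, and let $K\subset Y$ be compact with at least two points. Say that $K$ occurs if $K\times\{0\}$ is the cluster set of a run for some problem* (P) *with $X^*=Y\times\{0\}$.*

(a) *If each point of $K$ is in the relative interior of a facet, then $K$ occurs iff it is the cluster set of an infinite orbit of the slap map.*

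(b) *If $K$ is finite, then $K$ occurs iff each of its points can be reached from every other by moves $p\to p'$ within $K$ satisfying $(p'-p)\cdot(y-p)\ge0$ for all $y\in Y$.*

The last theorem shows that the largest cluster set permitted by Theorem 2.3 can be attained, and not only from exceptional starting points.

**2.6. Theorem.** *Let $Y\subset\mathbb R^n$, $n\ge2$, be a regular simplex with center $0$ and inradius $1$. There is an unconstrained problem* (P) *in $\mathbb R^{n+1}$ with $X^*=Y\times\{0\}$ such that, for every $\bar\varepsilon>0$, the algorithm with longest steps behaves as follows.*

(a) *For a set of starting points of positive Lebesgue measure, the run is infinite and its empirical distributions converge weakly to normalized surface measure on $\partial Y\times\{0\}$. In particular, its cluster set is all of $\partial Y\times\{0\}$.*

(b) *If $n=2$, some run has a Cantor set as its cluster set.*

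## 3. The Lemmas

Write $\gamma_k=v(x_k)$. The letters $c,C$ denote positive constants independent of $k$, which may change from line to line.

The vector $s=s_\varepsilon(x)$ depends only on two index sets, so it belongs to a finite set $\mathcal S$ determined by (P). The nearest point inequality gives
$$a_j\cdot s\ge|s|^2\quad(j\in J_\varepsilon(x)),\qquad \nabla g_i\cdot s\ge0\quad(i\in I_\varepsilon(x)).\tag{3.0.1}$$

**3.1. Lemma.** *There is $B\ge1$, depending only on* (P), *such that*
$$v(x)\le B\varepsilon+s_\varepsilon(x)\cdot(x-y)\qquad(x\in X,\ y\in X^*,\ \varepsilon\ge0).$$

*Proof.* For each pair of index sets $J,I$, fix a representation of the corresponding nearest point as $\sum_J\lambda_ja_j+\sum_I\lambda_i'\nabla g_i$, with nonnegative coefficients and $\sum\lambda_j=1$. Let $B$ bound the finitely many numbers $1+\sum\lambda_i'$.

Take $J=J_\varepsilon(x)$ and $I=I_\varepsilon(x)$. The affine function $\sum\lambda_jv_j+\sum\lambda'_ig_i$ has gradient $s_\varepsilon(x)$. It is at least $v(x)-B\varepsilon$ at $x$ and at most $0$ at $y$. ∎

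The next lemma is an error bound argument of a familiar kind; compare [8].

**3.2. Lemma.** *There is $\rho\in(0,1)$, depending only on* (P), *such that along every infinite run the quantities $\gamma_k$, $\varepsilon_k$, $\alpha_k^-$ and $\operatorname{dist}(x_k,X^*)$ are $O(\rho^k)$.*

*Proof.* Let $A$ bound all $|a_j\cdot s|$ and $|\nabla g_i\cdot s|$ for $s\in\mathcal S$, and let $b$ be the least nonzero value of $|s|^2$ on $\mathcal S$. By (3.0.1), $b\le A$. Also by (3.0.1), the step $\alpha=\varepsilon_k/(2A)$ is feasible and lowers $v$ by at least $c_0\varepsilon_k$, where $c_0=b/(2A)$. Hence
$$\gamma_k-\gamma_{k+1}\ge c_0\varepsilon_k .\tag{3.2.1}$$
In particular $\varepsilon_k\to0$ and $\varepsilon_k\le\gamma_k/c_0$.

For large $k$ we have $2\varepsilon_k<b$, and the value $2\varepsilon_k$ was rejected in Step 2 at some $x_l$ with $l\le k$. Thus $s_{2\varepsilon_k}(x_l)=0$, and Lemma 3.1 gives $\gamma_k\le\gamma_l\le2B\varepsilon_k$. By (3.2.1), $\gamma_{k+1}\le\rho\gamma_k$ with $\rho=1-c_0/(2B)$.

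On $[0,\alpha_k^-]$ the function $\alpha\mapsto v(x_k-\alpha s_k)$ has negative slopes drawn from a fixed finite set. So $\alpha_k^-\le C\gamma_k$.

Finally, Hoffman's theorem [5] says that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. It gives $\operatorname{dist}(x_k,X^*)\le C\gamma_k$. ∎

**3.3. Construction.** Let $Y$ and $\mathcal H$ be as in Theorem 2.4, and add the facet hyperplanes to $\mathcal H$. Write its members as $H_i=\{e_i=0\}$, where $e_i$ is affine with outward unit gradient $n_i$. The $n_i$ are distinct. Put $e=\max e_i$, so that $Y=\{e\le0\}$, and let $P_i$ be the orthogonal projection onto $H_i$.

Choose $0<\eta<\nu<\mu\le\frac12$, with $\eta$ a power of $\frac12$, such that for all $i\ne j$
$$\mu(n_i\cdot n_j+2\eta)<\nu,\tag{3.3.1}$$
$$n_i\cdot n_j+3\eta<\nu\quad\text{or}\quad n_i\cdot n_j\ge(1+\eta)\mu.\tag{3.3.2}$$
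To do so, take $\mu$ different from every $n_i\cdot n_j$, then $\nu$ close to $\mu$, and then $\eta$ small. If $n_i\cdot n_j<0$ for all $i\ne j$, we may take
$$\eta=\tfrac18,\qquad\nu=\tfrac38,\qquad\mu=\tfrac12.\tag{3.3.3}$$

For $x=(y,z)\in\mathbb R^n\times\mathbb R$, let the pieces $v_j$ be
$$0,\qquad\pm z,\qquad\pm\mu z,\qquad e_i(y),\qquad\mu e_i(y),\qquad\frac{e_i(y)\pm z}{1+\eta}.\tag{3.3.4}$$
Then
$$v(y,z)=\max\Big\{|z|,\ e(y),\ \frac{e(y)+|z|}{1+\eta}\Big\}\tag{3.3.5}$$
is coercive, and $X^*=Y\times\{0\}$. The remaining lemmas concern this problem.

**3.4. Lemma.** *Let $0<\gamma\le\mu^2$ and $(1-\mu)\gamma<\varepsilon<(1-\nu)\gamma$. Suppose Step 2 is entered at $(y,z)$ with tolerance $2^h\varepsilon$, for an integer $h\ge0$. In each of the following cases it ends with tolerance $\varepsilon$.*

(a) *Let $|z|=\gamma$ and $0<e(y)\le\eta\gamma$. Then $s=(0,\mu\operatorname{sign}z)$. The points allowed by Step 3 are the $(y,z')$ with $|z'|\le\eta e(y)$.*

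(b) *Let $e_i(y)=\gamma$, $0<|z|\le\eta\gamma$, and $e_j(y)\le(n_i\cdot n_j+2\eta)\gamma$ for $j\ne i$. Then $s=(\mu n_i,0)$. If the line $y+\mathbb Rn_i$ has points $y'$ with $e(y')\le\eta|z|$, the points allowed by Step 3 are exactly the corresponding $(y',z)$.*

*Proof.* By (3.3.1), $n_i\cdot n_j+2\eta<1$ for $j\neq i$. So $v(y,z)=\gamma$ in both cases. Since $2\varepsilon>\gamma$, the zero piece is active at every tolerance at least $2\varepsilon$, and all such tolerances are rejected. At tolerance $\varepsilon$, a piece with value $\mu\gamma$ is active and a piece with value at most $\nu\gamma$ is not.

In case (a), say with $z>0$, the piece $\mu z$ is active. Every other active piece is $z$ or has the form $(e_j+z)/(1+\eta)$, so its $z$-coefficient is at least $\mu$. Therefore $s=(0,\mu)$.

In case (b) the piece $\mu e_i$ is active. It suffices to check that every active gradient has inner product at least $\mu$ with $(n_i,0)$. This is clear for the pieces containing $e_i$. The pieces independent of $y$ are inactive. For $j\ne i$, the piece $\mu e_j$ is inactive by (3.3.1). The other pieces containing $e_j$ are inactive under the first alternative of (3.3.2), and satisfy the required inequality under the second.

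In both cases $|s|^2=\mu^2>\varepsilon$, so the tolerance is accepted. The assertions about Step 3 follow from (3.3.5). ∎

Call a positive sequence $(\gamma_k)$ *admissible* if $\gamma_0\le\mu^2$, $\gamma_{k+1}\le\eta\gamma_k$, and each interval $((1-\mu)\gamma_k,(1-\nu)\gamma_k)$ contains a number $\varepsilon_k=2^{-h_k}\bar\varepsilon$ with $h_k$ a nonnegative integer. These $\varepsilon_k$ necessarily decrease.

**3.5. Lemma.** *Let $(\gamma_k)$ be admissible and put $t_m=\gamma_{2m}$. Let $p_0,p_1,\dots$ be a finite or infinite sequence with $p_m\in H_{i_m}$ and $e(p_m)\le\eta t_m$, such that $p_m=P_{i_m}p_{m+1}$ whenever $p_{m+1}$ exists. Let $Q_i$ be the linear part of $P_i$, and put*
$$y_m=p_m+\sum_{l\ge m}t_l\,Q_{i_m}\cdots Q_{i_{l-1}}n_{i_l}.$$
*Then $|y_m-p_m|\le2t_m$, and $e(y_m)=t_m$, the maximum being attained only at $i_m$. The points*
$$x_{2m}=(y_m,(-1)^m\gamma_{2m+1}),\qquad x_{2m+1}=(y_{m+1},(-1)^m\gamma_{2m+1})$$
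*form a run, or an initial part of one. All its steps are longest steps if $\gamma_{k+1}=\eta\gamma_k$ for $k\ge1$ and $n_{i_m}\cdot n_{i_{m+1}}<0$ for all $m$.*

*Proof.* The vectors $\delta_m=y_m-p_m$ satisfy $\delta_m=t_mn_{i_m}+Q_{i_m}\delta_{m+1}$, the last term being absent at the end of a finite sequence. Hence $e_{i_m}(y_m)=t_m$, and $y_{m+1}-y_m$ is parallel to $n_{i_m}$. Moreover
$$|\delta_m-t_mn_{i_m}|\le\sum_{l>m}t_l\le\frac{\eta^2}{1-\eta^2}\,t_m\le\eta t_m .$$
It follows that $e_j(y_m)\le(n_{i_m}\cdot n_j+2\eta)t_m<t_m$ for $j\ne i_m$.

By induction, Lemma 3.4(b) applies at $x_{2m}$. It allows the point $x_{2m+1}$, because $e(y_{m+1})=\gamma_{2m+2}\le\eta\gamma_{2m+1}$. Lemma 3.4(a) then applies at $x_{2m+1}$. It allows $x_{2m+2}$, because $\gamma_{2m+3}\le\eta\gamma_{2m+2}$.

Under the last hypotheses both inequalities are equalities. The first step cannot be prolonged, since $e_{i_{m+1}}$ increases along it. The second ends at the far end of the allowed interval of values of $z'$. ∎

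## 4. Proofs of the Theorems

**4.1. Proof of Theorem 2.2.** Take $\rho$ from Lemma 3.2, and $q\in(0,1)$ with $q^{2r}>\rho$. The idea is that a long step makes a new piece substantially negative. Stopping short of the far end preserves the pieces that were already so, and there are only $r$ pieces.

Let $n$ be the largest nonnegative integer for which, for infinitely many $k$,
$$v_j(x_k)\le-q^{2nk}\quad\text{for at least $n$ indices }j.\tag{4.1.1}$$
The value $0$ qualifies, and $n<r$ because $v(x_k)>0$. Choose a large $k_0$ satisfying (4.1.1), beyond all the indices at which (4.1.1) holds with $n+1$ in place of $n$. Let $J$ be a set of $n$ indices $j$ as in (4.1.1) at $k_0$. We claim that
$$|x_{k+1}-x_k|\le q^{(2n+1)k}\qquad(k\ge k_0).\tag{4.1.2}$$

Suppose not, and let $k$ be the first exception. Then $|x_k-x_{k_0}|\le q^{(2n+1)k_0}/(1-q)$. As $k_0$ is large,
$$v_j(x_k)\le-\tfrac12q^{2nk_0}\le-\tfrac12q^{2nk}\qquad(j\in J).$$
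Put $x^\pm=x_k-\alpha_k^\pm s_k$, so that $x_{k+1}=(1-\theta_k)x^-+\theta_kx^+$. We have $v_j(x^+)\le\gamma_k$ and $|x^--x_k|\le C\rho^k$. Since $1-\theta_k\ge q^k$,
$$v_j(x_{k+1})\le-\tfrac12q^{(2n+1)k}+C\rho^k\qquad(j\in J).$$
Next take $j$ with $v_j(x_k)=\gamma_k$. This index is not in $J$, and (3.0.1) gives
$$v_j(x_{k+1})\le\gamma_k-|s_k|\,|x_{k+1}-x_k|\le-cq^{(2n+1)k}+C\rho^k .$$

Because $\rho<q^{2n+1}$ and $k_0$ is large, these $n+1$ values are all at most $-q^{(2n+2)(k+1)}$. This contradicts the choice of $k_0$. So (4.1.2) holds, and the run converges geometrically. Its limit is in $X^*$ by Lemma 3.2. ∎

**4.2. Proof of Theorem 2.3.** Let $V=\operatorname{aff}X^*$, with direction space $V_0$. If $s_k\notin V_0$, then
$$\alpha_k\operatorname{dist}(s_k,V_0)\le\operatorname{dist}(x_k,V)+\operatorname{dist}(x_{k+1},V).$$
Since $\mathcal S$ is finite, such a step has length at most $C\rho^k$. The run does not converge, so $s_k\in V_0$ for infinitely many indices $k_0<k_1<\cdots$.

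For $k=k_m$, let $\beta=\max_{y\in X^*}s_k\cdot y$. Let $R_m$ be the orthogonal projection of $\mathbb R^d$ onto $\{y\in V\mid s_k\cdot y=\beta\}$. Only finitely many such supporting hyperplanes arise. By Lemma 3.1,
$$-B\varepsilon_k\le s_k\cdot x_k-\beta\le|s_k|\operatorname{dist}(x_k,X^*).$$
Together with Lemma 3.2, this gives $|x_k-R_mx_k|\le C\rho^k$. Also $R_mx_{k+1}=R_mx_k$, and $|x_{k+1}-x_{k_{m+1}}|\le C\rho^k$. Therefore
$$|x_{k_m}-R_mx_{k_{m+1}}|\le C\rho^{k_m}.\tag{4.2.1}$$

We now use the backward construction familiar from shadowing for expanding maps. Projections are nonexpansive, so (4.2.1) shows that
$$p_m=\lim_{M\to\infty}R_mR_{m+1}\cdots R_{M-1}x_{k_M}$$
exists, that $p_m=R_mp_{m+1}$, and that $|p_m-x_{k_m}|\le C\rho^{k_m}$. Adding the short steps between $k$ and $k_m$ gives the first estimate of the theorem. The second follows from Lemma 3.2 and $k_m\ge m$.

Every cluster point of $(p_m)$ lies in $X^*$ and in one of the finitely many supporting hyperplanes. It is therefore in the relative boundary of $X^*$. ∎

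**4.3. Proof of Theorem 2.4.** Use Construction 3.3 and put $\rho_0=\eta^2$. Since $\eta$ is a power of $\frac12$, there is an admissible sequence of the form $\gamma_k=\eta^k\gamma_0$. After discarding finitely many terms and renumbering, we have
$$e(p_m)\le\operatorname{dist}(p_m,Y)\le\eta\gamma_0\rho_0^m=\eta t_m .$$
Lemma 3.5 now gives all the assertions. ∎

**4.4. Proof of Corollary 2.5.** For necessity, take $(p_m)$ from Theorem 2.3.

In case (a), a hyperplane used infinitely often meets $K$. It is therefore the hyperplane of a facet, and it meets $K$ only in the relative interior of that facet. By compactness, $p_m$ lies in the relative interior of the corresponding facet for all large $m$. Then $p_{m+1}$ is either $p_m$ or $Sp_m$. Deleting repetitions leaves an infinite orbit with cluster set $K$.

In case (b), let $\pi_m$ be the point of $K$ nearest to $p_m$, for large $m$. Each point of $K$ appears infinitely often in $(\pi_m)$. For large $m$, the triple consisting of $\pi_m$, $\pi_{m+1}$ and the $m$th hyperplane recurs infinitely often. Passing to the limit shows that $\pi_m$ is the projection of $\pi_{m+1}\in Y$ onto that supporting hyperplane. So $\pi_m\to\pi_{m+1}$ is a permitted move.

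For sufficiency, apply Theorem 2.4. In case (a) use the given orbit. In case (b) repeat a closed walk through all points of $K$, with consecutive points distinct. For the move $p\to p'$, use the hyperplane through $p$ orthogonal to $p'-p$. ∎

**4.5. Proof of Theorem 2.6.** Here $e_i(y)=n_i\cdot y-1$ for $0\le i\le n$, and $n_i\cdot n_j=-1/n$ for $i\ne j$. Use Construction 3.3 with the constants (3.3.3). Normalize $(n-1)$-dimensional measure so that each facet $F_i$ has measure $1$.

For $j\ne i$, the projection from $H_j$ to $H_i$ multiplies measure by $1/n$. The vertex opposite $F_i$ projects to the centroid of $F_i$, so the sets $P_iF_j$, $j\ne i$, tile $F_i$.

A *word* is a sequence of indices in which neighbors differ. For $w=(i_0,\dots,i_M)$ put
$$Z(w)=P_{i_0}\cdots P_{i_{M-1}}F_{i_M}.$$
For each $M$, these $(n+1)n^M$ sets tile $\partial Y$, and each has measure $n^{-M}$.

Their average diameter $D_M$ tends to $0$. Indeed, the $n_i$ span $\mathbb R^n$, so $\kappa=\|Q_0Q_1\cdots Q_n\|<1$. If the block $(0,1,\dots,n)$ appears $l$ times in $(i_0,\dots,i_{M-1})$, then $\operatorname{diam}Z(w)\le\kappa^l\operatorname{diam}Y$. For a uniformly chosen word, $l\to\infty$ in probability as $M\to\infty$.

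(a) Fix $a=2^{-h}\bar\varepsilon\le\frac18$, with $h$ a nonnegative integer. Take
$$\gamma_0\in(8a/5,\,2a),\qquad\gamma_1\in(a/10,\,a/8),\qquad\gamma_{k+1}=\gamma_k/8\quad(k\ge1).$$
This sequence is admissible. Consider the starting points $(y_0,\gamma_1)$ with $e_0(y_0)=\gamma_0$. The iterates under the longest step rule are Borel functions of the starting point. By Fubini's theorem, it suffices to find a set of suitable $y_0$ of positive measure for each fixed $\gamma_0,\gamma_1$.

Let $w=(i_0,\dots,i_M)$ be a word with $i_0=0$. Apply Lemma 3.5 with $p_M$ ranging over $F_{i_M}$. The resulting points $y_0$ form a translate $A(w)$ of $Z(w)$. For $y_0\in A(w)$, the run with longest steps reveals $w$, since $i_m$ is the only maximizing index at $y_m$. So, for fixed $M$, the $n^M$ sets $A(w)$ are disjoint, and their union $E_M$ has measure $1$. The sets $E_M$ are uniformly bounded. Hence $E=\limsup E_M$ has measure at least $1$.

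For $y_0\in E$, the run is infinite and determines an infinite word $(i_m)$. We have $y_m\in(1+t_m)F_{i_m}$, and $y_m$ is the projection of $y_{m+1}$ onto $\{e_{i_m}=t_m\}$. Consequently the points of $E$ with a given initial word $(i_0,\dots,i_M)$ have measure at most
$$(1+t_M)^{n-1}n^{-M}\le2^{n-1}n^{-M}.$$
The distribution of $(i_m)$ is thus absolutely continuous with respect to the Markov chain that starts at $0$ and moves to each other index with probability $1/n$. By the law of large numbers for this chain, for almost every $y_0\in E$ and every $M$, each word of length $M+1$ has limiting frequency $1/((n+1)n^M)$. This number is the fraction of $\partial Y$ occupied by its tile.

Fix such a $y_0$. For fixed $M$, the distance from $y_m$ to $Z(i_m,\dots,i_{m+M})$ tends to $0$. So if $f$ is $1$-Lipschitz, with mean $\bar f$ on $\partial Y$, then
$$\limsup_{L\to\infty}\Big|\frac1L\sum_{m<L}f(y_m)-\bar f\Big|\le D_M .$$
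Let $M\to\infty$. Since $x_{2m-1}$ and $x_{2m}$ differ from $(y_m,0)$ by $o(1)$, the empirical distributions converge as asserted. The statement about the cluster set follows from this and Theorem 2.3.

(b) For $n=2$ the tiles are segments, halved at each generation. An infinite word $\omega$ therefore determines a point $\pi(\omega)\in\partial Y$. The map $\pi$ is continuous and at most two-to-one. If $\sigma$ denotes the shift, then $\pi(\omega)=P_{i_0}\pi(\sigma\omega)$.

Let $\Sigma$ consist of the infinite words in which $i_{m+1}-i_m\equiv-1\pmod 3$ never holds twice in succession. This set is compact, shift invariant, and without isolated points. Its words of length $M$ number $o(2^M)$. Hence $\pi(\Sigma)$ is a perfect compact subset of $\partial Y$ of length zero, and so is a Cantor set.

Joining words by increments $+1$, we obtain $\omega\in\Sigma$ containing every finite word of $\Sigma$ infinitely often. The sequence $p_m=\pi(\sigma^m\omega)$ has cluster set $\pi(\Sigma)$. Lemma 3.5 supplies a run with longest steps and cluster set $\pi(\Sigma)\times\{0\}$. ∎

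**4.6. Remark.** Some pieces in (3.3.4) are redundant, but one more variable removes this feature. Replace each $v_j(x)$ by the two pieces
$$v_j(x)\pm(3-|a_j|^2)u,\qquad u\in\mathbb R.$$
The new solution set is $X^*\times\{0\}$. By symmetry, runs starting at $u=0$ stay there and coincide with the old runs. The $a_j$ are distinct, so each new piece is the unique maximum at one of the points $(2ta_j,\pm t)$ for large $t$.

## 5. A Numerical Example

Take $Y=[-1,1]$, $e_\pm(y)=\pm y-1$, and the constants (3.3.3). The list (3.3.4) has thirteen pieces, with
$$v(y,z)=\max\{|z|,\ |y|-1,\ \tfrac89(|y|-1+|z|)\}.$$
Let $\bar\varepsilon=9/16$ and $x_0=(1+8^{-1},8^{-2})$. The exact iterates under three rules are as follows.

| $k$ | Shortest step | Midpoint | Longest step |
|---|---|---|---|
| 1 | $(1+8^{-3},\,8^{-2})$ | $(0,\,8^{-2})$ | $(-1-8^{-3},\,8^{-2})$ |
| 2 | $(1+8^{-3},\,8^{-4})$ | $(0,\,0)$ | $(-1-8^{-3},\,-8^{-4})$ |
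| 3 | $(1+8^{-5},\,8^{-4})$ | stopped | $(1+8^{-5},\,-8^{-4})$ |
| 4 | $(1+8^{-5},\,8^{-6})$ | | $(1+8^{-5},\,8^{-6})$ |

By Lemma 3.4 the patterns continue. The first run converges to $(1,0)$, the second terminates, and the third clusters at $(\pm1,0)$. The first and third runs have identical objective values. In a line search that moves from breakpoint to breakpoint, they differ only in whether it advances while the slope is $<0$ or while it is $\le0$.

Finally, apply Lemma 3.5 with $p_m=(-1)^m$ and the admissible sequence $\gamma_k=16^{-k}/8$. The resulting run also clusters at $(\pm1,0)$. It has $\theta_k=3/4$ for odd $k$, and $1-\theta_k=\gamma_{k+2}/(2+4\gamma_{k+2})$ for even $k$. Thus $1-\theta_k\ge17^{-k}$ for large $k$. Avoiding the longest step is therefore not enough for convergence, and the exponential scale in Theorem 2.2 is the correct one.
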